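\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title[Dual potentials in ergodic optimal transport]{The critical regularity exponent of dual potentials in ergodic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo and McGoff expressed the value of a linearly constrained ergodic optimization problem as an infimum over potentials and coboundaries. We study attainment of this infimum for joinings of measures on full shifts. Suppose that the marginals are Gibbs measures of H\"older functions and that the objective has summable variations. We prove that the infimum is attained by potentials whose $n$th variation is $O(n^{-1/2})$, provided that the dual constraint may be met up to an arbitrarily small error, with a coboundary depending on the error. The exponent $1/2$ is best possible. We construct one objective, depending on two consecutive coordinates, such that for every $\alpha>1/2$ some fully supported Bernoulli marginals admit no such potentials with variations $O(n^{-\alpha})$. In these examples the original infimum is not attained, even by integrable potentials and a bounded Borel transfer function.
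\end{abstract}

\maketitle

\section{Introduction}\label{Sect:Intro}

Ergodic optimization and optimal transport are linear programs over sets of measures, and much of each theory rests on a solution of the dual program; see \cite{Jenkinson,Villani}. Guo and McGoff \cite{GM} recently placed both in one framework. Let $(X,T)$ be a topological dynamical system, with set of invariant probability measures $M(X,T)$. For $\C\subset C(X)$, let $M_\C(X,T)$ consist of the invariant measures that annihilate $\C$. Their duality theorem states that, for $\phi\in C(X)$,
\begin{equation}\label{Eqn:GM}
\sup_{\lambda\in M_\C(X,T)}\int\phi\,d\lambda
=\inf\bigl\{c:\ \phi\le c+f+u-u\circ T,\ f\in\operatorname{span}\C,\ u\in C(X)\bigr\}.
\end{equation}
In the two classical cases the infimum is a minimum.

\begin{example}[Optimal transport]
Let $T$ be the identity on a product of two compact metric spaces, and let $\C$ prescribe the two marginals. Then the infimum is attained for every continuous $\phi$, by a pair of Kantorovich potentials \cite[Chapter 5]{Villani}.
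\end{example}

\begin{example}[Ergodic optimization]
Let $(X,T)$ be a full shift and $\C=\varnothing$. If $\phi$ is H\"older, then the infimum is attained by a H\"older function $u$. This is the Ma\~n\'e lemma; see \cite{Jenkinson}. It can fail if $\phi$ is merely continuous \cite{BJ}.
\end{example}

We ask how much of this survives when dynamics and marginal constraints are both present. Let $A_1,A_2$ be finite sets, $X_i=A_i^{\Z}$ and $X=X_1\times X_2$, and let $T$ denote the shift on each of these spaces. Fix $\mu_i\in M(X_i,T)$, and let $\beta(\phi)$ be the maximum of $\int\phi\,d\lambda$ over all joinings $\lambda$ of $\mu_1$ and $\mu_2$. This is the ergodic optimal transport problem of \cite[Example 1.5]{GM}. Writing $(f_1\oplus f_2)(x,y)=f_1(x)+f_2(y)$, formula (\ref{Eqn:GM}) becomes
\begin{equation}\label{Eqn:Dual}
\beta(\phi)=\inf\left\{\int f_1\,d\mu_1+\int f_2\,d\mu_2:\ \phi\le f_1\oplus f_2+u-u\circ T\right\},
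\end{equation}
where $f_1$, $f_2$ and $u$ are continuous. We call $f_1,f_2$ the potentials and $u$ the transfer function. It is useful to ask first for attainment in the potentials alone.

\begin{definition}\label{Defn:Optimal}
Functions $f_1\in C(X_1)$ and $f_2\in C(X_2)$ are \emph{optimal potentials} if $\int f_1\,d\mu_1+\int f_2\,d\mu_2=\beta(\phi)$ and for every $\varepsilon>0$ there is $u\in C(X)$ with $\phi\le f_1\oplus f_2+u-u\circ T+\varepsilon$.
\end{definition}

By (\ref{Eqn:GM}) with $\C=\varnothing$, the second condition is equivalent to
\begin{equation}\label{Eqn:Weak}
\int\phi\,d\lambda\le\int f_1\oplus f_2\,d\lambda\qquad\text{for all }\lambda\in M(X,T).
\end{equation}
We measure the regularity of a function on a shift space by its variations
\[
\var_n f=\sup\bigl\{|f(x)-f(x')|:\ x_j=x'_j\text{ whenever }|j|<n\bigr\},\qquad n\ge0.
\]
Our first result gives optimal potentials with a universal rate of decay of variations. We prove it in Section \ref{Sect:Regularity}.

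\begin{theorem}[Regularity]\label{Thm:Regularity}
Let $\mu_1,\mu_2$ be Gibbs measures of H\"older functions on the full shifts $X_1,X_2$, and suppose that $\sum_n\var_n\phi<\infty$. Then there are optimal potentials with
\[
\var_nf_1+\var_nf_2=O(n^{-1/2}).
\]
\end{theorem}

The Ma\~n\'e lemma suggests that a H\"older objective should have H\"older potentials, whose variations decay exponentially. Our main result, proved in Section \ref{Sect:Sharpness}, shows that the exponent $1/2$ cannot be raised at all. For $p\in[1/4,1/2)$, put
\[
\alpha_p=1-\frac{\log2}{2\log(1/p)}.
\]
Then $1/2<\alpha_p\le3/4$, and $\alpha_p\to1/2$ as $p\to1/2$.

\begin{theorem}[Sharpness]\label{Thm:Sharpness}
There are a finite set $A$, a function $\phi$ on $A^\Z\times A^\Z$ depending only on the coordinates $0$ and $1$, and fully supported Bernoulli measures $\mu^p$ on $A^\Z$, $p\in[1/4,1/2)$, with the following property. If $\mu_1=\mu_2=\mu^p$, then no optimal potentials satisfy
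\[
\var_nf_1+\var_nf_2=o(n^{-\alpha_p}).
\]
\end{theorem}

Thus $1/2$ is the largest exponent that holds throughout the class of Theorem \ref{Thm:Regularity}. This remains so if we restrict to Bernoulli marginals and locally constant objectives. Note that the marginals in the counterexample depend on the exponent to be excluded. In Section \ref{Sect:Nonattainment} we deduce that the error $\varepsilon$ in Definition \ref{Defn:Optimal} cannot be removed, even if continuity is abandoned.

\begin{theorem}[Nonattainment]\label{Thm:Nonattainment}
Let $\phi$ and $\mu_1=\mu_2=\mu^p$ be as in Theorem \ref{Thm:Sharpness}. There are no $\mu^p$-integrable Borel functions $f_1,f_2$, bounded Borel function $u$, and Borel set $Y$ with $\mu^p(Y)=1$, such that
\[
\int(f_1+f_2)\,d\mu^p=\beta(\phi)\qquad\text{and}\qquad\phi\le f_1\oplus f_2+u-u\circ T\ \text{ on }Y\times Y.
\]
In particular, the infimum in (\ref{Eqn:Dual}) is not attained.
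\end{theorem}

Duality for joinings also follows from the work of Zaev \cite{Zaev}, and Lopes and Mengue \cite{LM} treat a different ergodic transport problem. R\"uschendorf and Sei \cite{RS} start from suitable potentials and construct optimal joinings from them. Sufficient conditions for attainment in constrained problems without dynamics appear in \cite{Constrained}. We know of no earlier upper or lower bound on the regularity of dual potentials for joinings.

Two results on Gibbs measures are close in spirit to ours. Barbieri et al.\ \cite{BGMMT} construct continuous cocycles that come from no absolutely summable shift-invariant interaction. In our example a long-range interaction is forced by a local objective. The exponent $1/2$ is also critical in the uniqueness theory of $g$-measures \cite{JO}, and it enters our lower bound through a likelihood ratio estimate of a similar kind.

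\vspace{2mm}
\noindent\textbf{Organization of the paper.} Section \ref{Sect:Background} fixes notation and proves two general lemmas. Sections \ref{Sect:Regularity}, \ref{Sect:Sharpness} and \ref{Sect:Nonattainment} contain the proofs of the three theorems, in the order stated.

\section{Background and preliminary results}\label{Sect:Background}

We write $S_nf=\sum_{j=0}^{n-1}f\circ T^j$. A function on $A^n$ is also regarded as a function on $A^\Z$ of the coordinates $0,\dots,n-1$. The cylinder of a word $w$ on these coordinates is $[w]$. A function on $A^n$ is \emph{$L$-Lipschitz} if changing one letter changes its value by at most $L$. When a measure is understood, $\E$ and $\|\cdot\|_q$ refer to it, and a function is \emph{centered} if its mean is zero. An integer is \emph{dyadic} if it belongs to $\{1,2,4,\dots\}$.

\subsection{Gibbs measures}
We use only two properties of a Gibbs measure $\mu$ of a H\"older function on a full shift. There is $D\ge1$ such that
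\begin{equation}\label{Eqn:G1}
D^{-1}\mu[w]\mu[w']\le\mu[ww']\le D\mu[w]\mu[w']
\end{equation}
for all words $w,w'$, and
\begin{equation}\label{Eqn:G2}
\E\exp(F-\E F)\le\exp(DL^2n)
\end{equation}
for all $L$-Lipschitz $F:A^n\to\R$. The first is immediate from the Gibbs property \cite{Bowen}. The second is the Gaussian concentration inequality \cite[Section 3]{CG}. Fully supported Bernoulli measures and Markov measures with positive transition matrices are examples.

\subsection{From block functions to potentials}
The next lemma is a quantitative form of Cuneo's observation \cite{Cuneo} that asymptotically additive sequences are represented by continuous functions.

\begin{lemma}\label{Lem:Telescope}
Let $\alpha>0$, and let $h_n:A^n\to\R$, for dyadic $n$, satisfy
\[
\|h_{2n}-h_n-h_n\circ T^n\|_\infty=O(n^{1-\alpha}).
\]
Then there is $f\in C(A^\Z)$ with $\var_jf=O(j^{-\alpha})$ such that $\int f\,d\rho=\lim_n\frac1n\int h_n\,d\rho$ for every invariant measure $\rho$.
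\end{lemma}

\begin{proof}
Put
\[
f=h_1+\sum_{n\text{ dyadic}}\frac{h_{2n}-h_n-h_n\circ T^n}{2n}.
\]
The term with index $n$ is $O(n^{-\alpha})$ and depends only on the coordinates in $[0,2n)$. This gives the bound on the variations. The series telescopes when integrated against $\rho$.
\end{proof}

\subsection{Differentiating at a Bernoulli measure}
Let $\mu$ be a fully supported Bernoulli measure on $A^\Z$, and let $\xi:A^n\to\R$ be centered. For small $\delta>0$, concatenate independent words with law $w\mapsto(1+\delta\xi(w))\mu[w]$, and shift the result by a uniformly random element of $\{0,\dots,n-1\}$. This defines an invariant measure $\mu_{\delta\xi}$.

\begin{lemma}\label{Lem:Response}
Let $\alpha>1/2$ and $\var_jf=o(j^{-\alpha})$. There are centered functions $R_nf:A^n\to\R$ and numbers $\varepsilon_n\to0$ with the following properties.
\begin{enumerate}[(i)]
\item For every centered $\xi:A^n\to\R$, as $\delta\to0$,
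\[
\int f\,d\mu_{\delta\xi}=\int f\,d\mu+\frac\delta n\,\E[\xi R_nf]+o(\delta).
\]
\item If $N\ge n$, then $\E[R_Nf\mid x_0,\dots,x_{n-1}]=R_nf$.
\item If $\xi:A^n\to\R$ is orthogonal in $L^2(\mu)$ to every function of at most $n/3$ consecutive coordinates, then
\[
|\E[\xi R_nf]|\le\varepsilon_nn^{1-\alpha}\|\xi\|_2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First let $F$ be a centered function of at most $\ell$ consecutive coordinates, and put
\[
R_nF=\sum_{j\in\Z}\E[F\circ T^j\mid x_0,\dots,x_{n-1}].
\]
Only finitely many terms are nonzero, and (ii) holds for $F$. The integral $\int F\,d\mu_{\delta\xi}$ is a polynomial in $\delta$, with constant term $0$ and linear coefficient
\[
\frac1n\sum_{j=0}^{n-1}\sum_{i\in\Z}\E\bigl[(F\circ T^j)(\xi\circ T^{in})\bigr]=\frac1n\E[\xi R_nF].
\]
An interval of length $\ell$ meets $q\le\ell/n+2$ of the concatenated words. On these words the likelihood ratio $\Lambda$ with respect to $\mu$ satisfies $\E\Lambda^2=(1+\delta^2\|\xi\|_2^2)^q$. Hence $\E|\Lambda-1|\le2\delta\|\xi\|_2\sqrt q$. Indeed, this follows from the Cauchy--Schwarz inequality if $q\delta^2\|\xi\|_2^2\le1$, and it is trivial otherwise. Therefore
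\begin{equation}\label{Eqn:Likelihood}
\frac1\delta\left|\int F\,d\mu_{\delta\xi}\right|\le2\|F\|_\infty\|\xi\|_2\sqrt{\ell/n+2},
\end{equation}
and the same bound holds for $\frac1n|\E[\xi R_nF]|$.

Now write $f-\E f=\sum_{k\ge0}F_k$, where $F_0+\dots+F_k=\E[f\mid x_j,\ |j|<2^k]-\E f$. The function $F_k$ is centered, depends on at most $\ell_k=2^{k+1}$ consecutive coordinates, and satisfies $\|F_k\|_\infty=o(\ell_k^{-\alpha})$. Since $\alpha>1/2$, the bounds (\ref{Eqn:Likelihood}) for the $F_k$ are summable. So $R_nf=\sum_kR_nF_k$ converges, (ii) holds, and (i) follows by dominated convergence.

In (iii), the terms with $\ell_k\le n/3$ contribute nothing. The others contribute at most
\[
2\sqrt{7n}\,\|\xi\|_2\sum_{\ell_k>n/3}\sqrt{\ell_k}\,\|F_k\|_\infty=o(n^{1-\alpha})\|\xi\|_2.\qedhere
\]
\end{proof}

\section{Regularity}\label{Sect:Regularity}

In this section $\mu_1$ and $\mu_2$ satisfy (\ref{Eqn:G1}) and (\ref{Eqn:G2}), and $V=2\sum_{j\ge0}\var_j\phi$ is finite. Subtracting a constant from $\phi$, we assume that $\beta(\phi)=0$.

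For $v\in A_1^n$ and $w\in A_2^n$, let $b_n(v,w)$ be the maximum of $S_n\phi$ on $[v]\times[w]$. Then $b_n$ is $V$-Lipschitz in each variable, and
\begin{equation}\label{Eqn:bn}
b_n-V\le S_n\phi\le b_n,\qquad b_{2n}\le b_n+b_n\circ T^n.
\end{equation}
We begin by solving the transport problem on words of length $n$.

\begin{lemma}\label{Lem:Block}
There is $C_0>0$ such that for every $n$ there are centered functions $\Phi^i_n:A_i^n\to\R$ with
\[
b_n\le\Phi_n^1\oplus\Phi_n^2+C_0\sqrt n,\qquad\|\Phi_n^i\|_4\le C_0\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $m_n$ be the maximum of the mean of $b_n$ over couplings of the $n$-block marginals of $\mu_1$ and $\mu_2$, attained at $\lambda_n$. Linear programming duality gives centered functions with $b_n\le\Phi_n^1\oplus\Phi_n^2+m_n$. Replace $\Phi_n^1(v)$ by $\max_w(b_n(v,w)-\Phi_n^2(w))-m_n$, and then do the same for $\Phi_n^2$. Neither function increases and the inequality is preserved, so both remain centered. They are now $V$-Lipschitz. Applying (\ref{Eqn:G2}) to $\pm\Phi_n^i/\sqrt n$ gives $\|\Phi_n^i\|_4=O(\sqrt n)$.

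It remains to show that $m_n\le C_0\sqrt n$, for which we use an argument in the style of Marton \cite{Marton}. Extend $\lambda_N$ to a coupling of $\mu_1$ and $\mu_2$ and average its first $N$ shifts. Every limit point of these averages is a joining, so $\limsup m_N/N\le\beta(\phi)=0$.

Now let $N=kn$, and let $\rho_i$ be the $i$th marginal of $\lambda_n^{\otimes k}$. By (\ref{Eqn:bn}),
\[
km_n-kV\le\int b_N\,d\lambda_n^{\otimes k}\le m_N+\int\Phi_N^1\,d\rho_1+\int\Phi_N^2\,d\rho_2.
\]
By (\ref{Eqn:G1}), $\rho_i$ is at most $D^k$ times the $N$-block marginal of $\mu_i$. Jensen's inequality and (\ref{Eqn:G2}) then give
\[
\frac1{\sqrt n}\int\Phi_N^i\,d\rho_i\le\log\int e^{\Phi_N^i/\sqrt n}\,d\rho_i\le k(\log D+DV^2).
\]
Dividing by $k$ and letting $k\to\infty$, we obtain $m_n\le V+2\sqrt n(\log D+DV^2)$.
\end{proof}

The functions $\Phi_n^i$ for different $n$ need not be related, so Lemma \ref{Lem:Telescope} does not apply to them. We will pass from one scale to the next by a truncated correction. To \emph{clip} a function to an interval is to compose it with the nearest point projection onto that interval. The next lemma shows that the part lost in clipping grows more slowly than $\sqrt n$.

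\begin{lemma}\label{Lem:Clip}
There is $K\ge1$, depending only on $D$, with the following property. Let $\mu$ be invariant and satisfy (\ref{Eqn:G1}), and let $Z:A^n\to\R$ satisfy $\|Z\|_4\le a$. Let $\bar Z$ be $Z$ clipped to an interval containing $[-Ka,Ka]$, and put $W=Z-\bar Z$. Then
\[
\|W+W\circ T^n-2\E W\|_4\le\tfrac54a.
\]
\end{lemma}

\begin{proof}
We have $|W|\le|Z|\mathbf 1_{|Z|>Ka}$. Hence
\[
\|W\|_3\le\|W\|_4\le a,\qquad\E|W|\le a/K^3,\qquad\E W^2\le a^2/K^2.
\]
Expanding the fourth power and applying (\ref{Eqn:G1}) to the mixed terms gives
\[
\E(W+W\circ T^n)^4\le a^4(2+14D/K^3).
\]
So the norm in question is at most $a\bigl((2+14D/K^3)^{1/4}+2/K^3\bigr)$. Since $2^{1/4}<5/4$, any large $K$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Regularity}]
Put $M=30C_0$ and $C_1=C_0+2M$. For dyadic $n$ we construct centered functions $h_n^i:A_i^n\to\R$ such that
\begin{enumerate}[(a)]
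\item $b_n\le h_n^1\oplus h_n^2+C_1\sqrt n$;
\item $Z_n^i:=\Phi_{2n}^i-h_n^i-h_n^i\circ T^n$ satisfies $\|Z_n^i\|_4\le M\sqrt{2n}$.
\end{enumerate}
Lemma \ref{Lem:Block} gives
\begin{equation}\label{Eqn:Cross}
\|\Phi_{2n}^i-\Phi_n^i-\Phi_n^i\circ T^n\|_4\le3C_0\sqrt{2n},
\end{equation}
so we may start with $h_1^i=\Phi_1^i$.

Suppose that (a) and (b) hold for $n$. Put $\tau=KM\sqrt{2n}$ and $t=2C_1\sqrt n$. Let $\bar Z^i$ be $Z_n^i$ clipped to $[-\tau,\tau+t]$, and define
\[
H^i=h_n^i+h_n^i\circ T^n,\qquad h_{2n}^i=H^i+\bar Z^i-\E\bar Z^i.
\]
We claim that
\[
\min(Z_n^1\oplus Z_n^2,\ t)\le\bar Z^1\oplus\bar Z^2.
\]
If one of the $Z_n^i$ exceeds $\tau+t$, then the right side is at least $t$. Otherwise $\bar Z^i\ge Z_n^i$ for both $i$. This proves the claim.

By (\ref{Eqn:bn}) and (a), the function $b_{2n}-H^1\oplus H^2$ is at most $t$. By Lemma \ref{Lem:Block} it is also at most $Z_n^1\oplus Z_n^2+C_0\sqrt{2n}$. Hence
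\[
b_{2n}\le h_{2n}^1\oplus h_{2n}^2+\E\bar Z^1+\E\bar Z^2+C_0\sqrt{2n}.
\]
Since $\E\bar Z^i\le\E|Z_n^i|\le M\sqrt{2n}$, this proves (a) for $2n$.

Let $W^i=Z_n^i-\bar Z^i$. As $Z_n^i$ is centered, $\Phi_{2n}^i-h_{2n}^i=W^i-\E W^i$. Thus
\[
Z_{2n}^i=\bigl(\Phi_{4n}^i-\Phi_{2n}^i-\Phi_{2n}^i\circ T^{2n}\bigr)+\bigl(W^i+W^i\circ T^{2n}-2\E W^i\bigr).
\]
By (\ref{Eqn:Cross}) and Lemma \ref{Lem:Clip},
\[
\|Z_{2n}^i\|_4\le3C_0\sqrt{4n}+\tfrac54M\sqrt{2n}\le\bigl(3C_0+\tfrac9{10}M\bigr)\sqrt{4n}=M\sqrt{4n}.
\]
This proves (b) for $2n$ and completes the construction.

We have $\|h_{2n}^i-h_n^i-h_n^i\circ T^n\|_\infty\le2(\tau+t)=O(\sqrt n)$. Lemma \ref{Lem:Telescope} therefore gives functions $f_i$ with $\var_jf_i=O(j^{-1/2})$ and $\int f_i\,d\mu_i=0$. For $\lambda\in M(X,T)$, integrate the inequality $S_n\phi\le h_n^1\oplus h_n^2+C_1\sqrt n$, divide by $n$, and let $n\to\infty$. This gives (\ref{Eqn:Weak}).
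\end{proof}

\begin{remark}
Suppose that only the first marginal is prescribed, as in relative ergodic optimization \cite[Example 1.4]{GM}. Then $h_n(v)=\max_wb_n(v,w)$ is additive up to an error $2V$. Lemma \ref{Lem:Telescope}, with the averaging argument of Lemma \ref{Lem:Block}, gives an optimal potential with variations $O(1/n)$. So the exponent $1/2$ is an effect of the second marginal.
\end{remark}

\section{Sharpness}\label{Sect:Sharpness}

We first define an energy on words that has very long-range interactions but changes little when one letter is changed. Differences of energy can be computed through sequences of simple rewriting moves. We then build a local objective that pays the exact energy difference for each move. Sufficiently regular optimal potentials have to reproduce these differences, and the long range of the interactions makes this impossible.

\subsection{The energy and the moves}
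Let $B=\{-1,1\}$, and consider the twelve-letter alphabet
\[
\Sigma=\{\#\}\cup B\cup(B\cup\{\square\})^2.
\]
A word in the last nine letters has an upper and a lower track. A \emph{record} is a word $ts\omega$ with $t,s\in B$ and $\omega\in B^*$. We call $t$ its \emph{type}, $s$ its \emph{spin} and $\omega$ its \emph{name}.

A \emph{cell} of a word over $\Sigma$ is a non-empty factor without $\#$ that is immediately preceded and followed by $\#$. Each cell \emph{lists} at most two records, as follows.
\begin{itemize}
\item A cell that is a record is called \emph{single}, and it lists that record.
\item A cell with upper track in $r\square^*$ and lower track in $\square^*r'\square^*$, where $r,r'$ are records, is called \emph{double}. It lists $r$ and then $r'$. It is \emph{aligned} if its lower track begins with $r'$.
\item Every other cell lists nothing.
\end{itemize}
Reading the cells of a word $w$ from left to right gives a list of records. The \emph{partner} of an entry is the last earlier entry with the same name, if there is one. The \emph{energy} of $w$ is
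\[
\En(w)=\sum_{r\text{ having a partner}}(\text{spin of }r)\cdot(\text{type of the partner of }r).
\]

A \emph{move} is one of the following pairs of words of equal length, taken in either order. Here $c$ and $c'$ denote cells.
\begin{enumerate}[(M1)]
\item $\#c\#\#\leftrightarrow\#\#c\#$.
\item $\#c\#\leftrightarrow\#^{|c|+2}$, where $c$ lists nothing.
\item $\#c\#\leftrightarrow\#c'\#$, where $c,c'$ are double and differ by a shift of the lower record by one place.
\item $\#c\#\#\leftrightarrow\#c(\square,\square)\#$, where $c$ is double.
\item $\#r\#r'\#\leftrightarrow\#c\#$, where $r,r'$ are records and $c$ has upper track $r\square^{|r'|+1}$ and lower track $\square^{|r|+1}r'$.
\item $\#c\#\leftrightarrow\#c'\#$, where $c$ is an aligned double cell whose records have different names, and $c'$ is $c$ with its tracks exchanged.
\item $\#c\#\leftrightarrow\#c'\#$, where $c$ is an aligned double cell whose records have the same name, and $c'$ is $c$ with the lower spin reversed.
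\end{enumerate}
The \emph{value} of a move (M7) is $2st$, where $t$ is the upper type and $s$ is the lower spin before the move. All other moves have value $0$. A \emph{run} of a word is a maximal non-empty factor without $\#$. Each side of a move has at most two runs.

\begin{lemma}\label{Lem:Energy}
Suppose that $w'$ is obtained from $w$ by replacing a factor $v$ with a word $v'$ of the same length.
\begin{enumerate}[(i)]
\item If $(v,v')$ is a move, then $\En(w)-\En(w')$ is its value.
\item If $v$ and $v'$ each have at most two runs, then $|\En(w)-\En(w')|\le48$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sides of a move begin and end with $\#$, so a move does not affect the cells outside it. Moves (M1)--(M5) preserve the list. Move (M6) exchanges adjacent entries with different names, and so it preserves all partners. Move (M7) changes one term of the energy from $st$ to $-st$. This proves (i).

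For (ii), at most two cells of $w$ meet $v$, and at most two others have a delimiter in $v$. The same holds for $w'$ and $v'$, and all remaining cells are common to $w$ and $w'$. So the lists differ by at most eight deletions and eight insertions. Each such operation changes the term of the entry itself by at most $1$, and the term of the next entry with that name by at most $2$.
\end{proof}

\begin{lemma}\label{Lem:Flip}
Let $w\in\Sigma^n$ have single cells $r$ and $r'$, where $r$ is the partner of $r'$. Let $\bar w$ be $w$ with the spin of $r'$ reversed. If the word $z$ contains $\#^{2n}$, then $wz$ can be transformed into $\bar wz$ by a sequence of moves applied to factors.
\end{lemma}

\begin{proof}
By (M1), surplus symbols $\#$ can be carried past any cell. So at least $n$ of them are available anywhere between $r$ and $r'$. Use (M2) to erase the cells between $r$ and $r'$ that list nothing.

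Next consider a double cell of length $\ell$ between $r$ and $r'$, with records $r_1,r_2$. Align it by (M3), and give it length $|r_1|+|r_2|+1$ by (M4). This uses at most $\ell+1$ surplus symbols. Then split it into two single cells by (M3) and (M5). All the double cells together use at most $n$ surplus symbols.

Now only single cells lie between $r$ and $r'$, and their names differ from that of $r'$. Bring $r'$ next to the cell on its left by (M1). If this cell is not $r$, exchange the two by merging (M5), aligning (M3), exchanging the tracks (M6), shifting (M3) and splitting (M5). Repeat until $r'$ is next to $r$. Then merge and align these two, and apply (M7). None of the earlier steps depended on the spin of $r'$, so we can undo them all in reverse order.
\end{proof}

\subsection{The objective}
Read a move as a word over $\Sigma\times\Sigma$. The moves with a given value form a regular language, because (M1)--(M7) only compare letters in the same position or in adjacent positions.

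For each of the three values, take a finite automaton for this language with one initial and one final state. We may assume that no edge enters the initial state, no edge leaves the final state, and every edge lies on an accepting path. Identify all the initial and final states with one vertex $o$. For each $\sigma\in\Sigma$, add an \emph{idle} loop at $o$ with label $(\sigma,\sigma)$. In the resulting graph, the first-return loops at $o$ are the idle edges and paths that spell moves, and every move is spelled by such a loop.

Give the last edge of each loop that spells a move a \emph{weight} equal to the value of the move, and give all other edges weight $0$. Choose a finite cyclic group $G$ and a \emph{code} in $G$ for each edge, so that the idle edges have code $0$ and the others have distinct nonzero codes.

Let $A=\Sigma\times G$. We call the $\Sigma$-component of a word or sequence over $A$ its \emph{text}. Let $x,y\in A^\Z$, with $x_j=(\sigma_j,g_j)$ and $y_j=(\sigma'_j,g'_j)$. The site $j$ \emph{carries} an edge if that edge has label $(\sigma_j,\sigma'_j)$ and code $g'_j-g_j$. A site carries at most one edge. The site $j$ is \emph{good} if $j$ and $j+1$ both carry edges and the first edge ends where the second begins. Otherwise it is \emph{faulty}. Define
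\[
\phi(x,y)=\begin{cases}\text{the weight of the edge carried by }0,&\text{if $0$ is good},\\-100,&\text{if $0$ is faulty}.\end{cases}
\]
This function depends only on the coordinates $0$ and $1$, and it vanishes on the diagonal.

For $p\in[1/4,1/2)$, put $q=(1-2p)/10$. Give each letter of $B$ probability $p$ and each of the other ten letters of $\Sigma$ probability $q$, and note that $3q\le p$. Let $\mu^p$ be the Bernoulli measure on $A^\Z$ whose one-letter marginal is the product of this distribution with the uniform distribution on $G$. From now on $\mu_1=\mu_2=\mu=\mu^p$.

\begin{proposition}\label{Prop:Value}
We have $\beta(\phi)=0$.
\end{proposition}

\begin{proof}
The diagonal joining shows that $\beta(\phi)\ge0$. Let $w,w'$ be the texts of $x,y$ on $[0,N)$. We claim that
\begin{equation}\label{Eqn:Energy}
S_N\phi(x,y)\le\En(w)-\En(w')+100.
\end{equation}
Under any joining, $w$ and $w'$ have the same law. So integrating (\ref{Eqn:Energy}) and letting $N\to\infty$ gives $\beta(\phi)\le0$.

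Suppose that $[0,N)$ contains $F$ faulty sites, and cut it after each of them. This gives at most $F+1$ pieces. A piece either is a single site or carries a path in the graph. Cutting the path at its visits to $o$ divides the piece into first-return loops and at most two \emph{broken} segments. A single site that carries no edge also counts as a broken segment. The two texts on a broken segment are single letters or factors of the two sides of a move, so each has at most two runs.

Let $U$ be the total weight of all the first-return loops in this decomposition. Transform $w$ into $w'$ one segment at a time. By Lemma \ref{Lem:Energy},
\[
U\le\En(w)-\En(w')+96(F+1).
\]
In each piece, the broken segments contribute weight at most $2$. If the last site is faulty, then it contributes $-100$ in place of a weight of absolute value at most $2$. Hence $S_N\phi(x,y)\le U+4(F+1)-100F$, and (\ref{Eqn:Energy}) follows.
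\end{proof}

\subsection{Regular potentials reproduce the energy}
Put $\alpha=\alpha_p$. Suppose for the rest of this section that $f_1,f_2$ are optimal potentials with $\var_nf_1+\var_nf_2=o(n^{-\alpha})$. Since $\alpha>1/2$, Lemma \ref{Lem:Response} applies to both. For $w\in\Sigma^n$, let $P_i(w)$ be the conditional mean of $R_nf_i$ given that the text on $[0,n)$ is $w$. Write $P=P_1$.

\begin{proposition}\label{Prop:Forced}
Let $w$, $\bar w$, $r$ and $r'$ be as in Lemma \ref{Lem:Flip}. If $t$ is the type of $r$ and $s$ is the spin of $r'$ in $w$, then $P(w)-P(\bar w)=2st$.
\end{proposition}

\begin{proof}
For $v\in\Sigma^N$, let $\xi_v$ be the centered function on $A^N$ such that $1+\xi_v$ is the density of $\mu$ conditioned on the text $v$. Then $\E[\xi_vR_Nf_i]=P_i(v)$.

Fix $v,v'\in\Sigma^N$ and $\kappa\in G^N$, and choose a random pair of words in $A^N$ as follows. With probability $1-\delta$, the words are equal and distributed according to $\mu$. With probability $\delta$, they are $(v,g)$ and $(v',g+\kappa)$, where $g$ is uniform in $G^N$. Concatenating independent copies and applying a uniform random shift gives $\lambda_\delta\in M(X,T)$. Since $g+\kappa$ is also uniform, the marginals of $\lambda_\delta$ are $\mu_{\delta\xi_v}$ and $\mu_{\delta\xi_{v'}}$. By (\ref{Eqn:Weak}), Proposition \ref{Prop:Value} and Lemma \ref{Lem:Response}(i),
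\begin{equation}\label{Eqn:Tangent}
\limsup_{\delta\to0}\frac N\delta\int\phi\,d\lambda_\delta\le P_1(v)+P_2(v').
\end{equation}
We use this inequality three times.

First take $v'=v$ and $\kappa=0$. Then $P_1(v)+P_2(v)\ge0$ for all $v$. This sum has mean zero and every text has positive probability, so $P_2=-P$.

Next let $v'$ be obtained by applying one move to a factor of $v$. On that factor let $\kappa$ consist of the codes of a loop spelling the move, and let $\kappa=0$ elsewhere. All sites are then good $\lambda_\delta$-almost surely. By Lemma \ref{Lem:Energy}(i), the left side of (\ref{Eqn:Tangent}) is $\En(v)-\En(v')$. The reverse of a move is also a move, so
\begin{equation}\label{Eqn:Invariant}
P(v)-P(v')=\En(v)-\En(v').
\end{equation}

Finally, let $v$ and $v'$ differ in one letter, and take $\kappa=0$. Each occurrence of the exceptional pair of words causes at most two faulty sites, and all other sites contribute $0$. By (\ref{Eqn:Tangent}) and symmetry,
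\begin{equation}\label{Eqn:Lip}
|P(v)-P(v')|\le200.
\end{equation}

Now let $z$ be a random text of length $N-n$, distributed according to $\mu$. By Lemma \ref{Lem:Response}(ii),
\[
P(w)-P(\bar w)=\E[P(wz)-P(\bar wz)].
\]
If $z$ contains $\#^{2n}$, then Lemma \ref{Lem:Flip} and (\ref{Eqn:Invariant}) show that
\[
P(wz)-P(\bar wz)=\En(wz)-\En(\bar wz)=2st.
\]
The probability of this event tends to $1$ as $N\to\infty$. On its complement the difference is bounded, by (\ref{Eqn:Lip}). The proposition follows.
\end{proof}

\subsection{A long-range test function}
We now test $P$ against the part of the energy that comes from names of one fixed length.

\begin{proof}[Proof of Theorem \ref{Thm:Sharpness}]
Let $k$ be large, and put $m=\lfloor p^{-k}/18\rfloor$ and $n=3m$. For $\omega\in B^k$, let $\Omega_\omega$ be the following event. The text on $[0,n)$ lists exactly two records with name $\omega$, and both are single cells. The first lies with its delimiters in $[0,m)$, and the second lies with its delimiters in $[2m,3m)$.

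We first bound $\mu(\Omega_\omega)$ from below. A pattern of the form $\#ts\omega\#$ begins at a given site with probability $4q^2p^{k+2}$. Condition on one such pattern at a given place in $[0,m)$ and another at a given place in $[2m,3m)$. Any further record with name $\omega$ requires $\omega$ to be spelled on $k$ consecutive sites outside these patterns, either in letters of $B$ or on one of the two tracks. The conditional probability of this is at most
\[
n\bigl(p^k+2(3q)^k\bigr)\le3np^k\le\tfrac12.
\]
Different choices of the two places give disjoint parts of $\Omega_\omega$. Hence
\begin{equation}\label{Eqn:Omega}
\mu(\Omega_\omega)\ge\tfrac12(m-k-3)^2(4q^2p^{k+2})^2\ge c_p,
\end{equation}
where $c_p>0$ does not depend on $\omega$ or on the large integer $k$.

On $\Omega_\omega$, let $\xi^\omega$ be the type of the first record named $\omega$ times the spin of the second. Put $\xi^\omega=0$ elsewhere, and let $\xi=\sum_{\omega\in B^k}\xi^\omega$. Consider the map that reverses this type, and the map that reverses this spin. Each is a measure-preserving involution of $\Omega_\omega$. Each changes the sign of $\xi^\omega$ and preserves $\xi^{\omega'}$ for $\omega'\ne\omega$. We draw three conclusions.

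First, the functions $\xi^\omega$ are centered and pairwise orthogonal. By (\ref{Eqn:Omega}),
\[
\|\xi\|_2^2=\sum_\omega\mu(\Omega_\omega)\ge c_p2^k.
\]
Second, an interval of at most $m$ sites misses $[0,m)$ or $[2m,3m)$. A function of the coordinates in this interval is therefore invariant under one of the two involutions, and so it is orthogonal to $\xi^\omega$. Thus Lemma \ref{Lem:Response}(iii) applies to $\xi$. Third, pairing each text $w$ in $\Omega_\omega$ with its spin reversal $\bar w$ and using Proposition \ref{Prop:Forced} gives
\[
\E[\xi^\omega R_nf_1]=\tfrac12\E\bigl[\xi^\omega(w)\bigl(P(w)-P(\bar w)\bigr)\bigr]=\E(\xi^\omega)^2.
\]

It follows that $\|\xi\|_2^2=\E[\xi R_nf_1]\le\varepsilon_nn^{1-\alpha}\|\xi\|_2$. Since $n\le p^{-k}$ and $p^{-(1-\alpha)}=\sqrt2$, we obtain
\[
\sqrt{c_p}\,2^{k/2}\le\|\xi\|_2\le\varepsilon_n2^{k/2}.
\]
This is impossible for large $k$, because $\varepsilon_n\to0$.
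\end{proof}

\section{Nonattainment}\label{Sect:Nonattainment}

We keep the objective $\phi$ and the measure $\mu=\mu^p$ of Section \ref{Sect:Sharpness}. We show that a bounded transfer function would give optimal potentials more regular than Theorem \ref{Thm:Sharpness} allows.

\begin{proof}[Proof of Theorem \ref{Thm:Nonattainment}]
Suppose that $f_1$, $f_2$, $u$ and $Y$ exist, with $|u|\le a$. Since $\phi$ vanishes on the diagonal, the function
\[
x\mapsto f_1(x)+f_2(x)+u(x,x)-u(Tx,Tx)
\]
is non-negative on $Y$. Its integral is $\beta(\phi)=0$, so it vanishes almost everywhere. After removing a null set, we may assume that it vanishes on $Y$ and that $TY=Y$. Then $|S_nf_1+S_nf_2|\le2a$ on $Y$. Summing the dual inequality along an orbit now gives
\begin{equation}\label{Eqn:Bounded}
S_n\phi(x,y)\le S_nf_1(x)-S_nf_1(y)+4a\qquad(x,y\in Y).
\end{equation}

If $x$ and $y$ agree on $[0,n)$, then $S_n\phi(x,y)\ge-100$, since only the last site can be faulty. For such $x,y\in Y$, (\ref{Eqn:Bounded}) and symmetry give
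\[
|S_nf_1(x)-S_nf_1(y)|\le L:=100+4a.
\]
Let $h_n(w)$ be the mean of $S_nf_1$ on the cylinder $[w]$. Then $|S_nf_1-h_n|\le L$ on $Y$, and hence
\[
|h_{2n}-h_n-h_n\circ T^n|\le3L,\qquad S_n\phi(x,y)\le h_n(x)-h_n(y)+3L
\]
on $Y$ and on $Y\times Y$, respectively. All the functions in these two inequalities are continuous, and $Y$ is dense because $\mu$ has full support. So both inequalities hold everywhere.

By the first inequality and Lemma \ref{Lem:Telescope}, there is a continuous $f$ with $\var_nf=O(1/n)$ whose integral against each invariant measure is the limit of the integrals of $h_n/n$. By the second, the pair $(f,-f)$ satisfies (\ref{Eqn:Weak}). The integrals of $f$ and $-f$ against $\mu$ sum to $0=\beta(\phi)$, so these are optimal potentials. Since $\alpha_p<1$, this contradicts Theorem \ref{Thm:Sharpness}.
\end{proof}

\begin{remark}
Theorems \ref{Thm:Regularity} and \ref{Thm:Sharpness} determine the critical exponent of the class. They do not decide whether a single problem in the class can exclude every exponent above $1/2$. We also leave open the critical exponent for the Hamming objective, which defines Ornstein's $\overline d$-metric.
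\end{remark}

\end{document}
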